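# The Upload Cost of Multi-Server Private Information Retrieval with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the queries must be in Private Information Retrieval (PIR) with $N$ servers, $K$ messages, and $M<K/2$ side information messages. The best known download rate $R$ is due to Wang, Heidarzadeh, and Sprintson. For $M=o(K)$, their scheme sends about $K\log N$ bits to each server. We determine how far this can be reduced for fixed $N$ and large $K$, with zero-error decoding and fixed-length queries.

First, we prove that every scheme of rate at least $1-1/N$, linear or not and with any sub-packetization, needs queries of $(1-o(1))\frac{K}{M+1}\log N$ bits, and also of $\Omega(\sqrt K)$ bits. Second, we construct schemes that meet the first bound when $M=o(\sqrt{K/\log K})$. Their rate is exactly $R$ if $N=2$ or $M+1$ divides $K$. In the other cases they retain any fixed fraction, less than one, of the download saving of $R$ over $1-1/N$. Third, over the same range of rates and for every $M<K/2$, we find the optimal query length up to a constant factor.

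## I. Introduction

In PIR, a user obtains one of $K$ messages from $N$ servers without letting any single server learn which one [1]. Sun and Jafar [2] found the optimal download rate, which decreases to $1-1/N$ as $K$ grows. Tian, Sun, and Chen [3] attained it with $N-1$ sub-packets per message and $(K-1)\log N$ query bits per server. They proved this query length optimal among capacity-achieving *decomposable* codes, a class that contains the linear codes. Query lower bounds are also known for capacity-achieving schemes under a maximum download metric [4], and for two servers with one-bit answers [5].

In PIR with side information (PIR-SI), the user already holds $M$ random messages, whose identities need no protection. Kadhe *et al.* [6] exploit them by merging the messages into super-messages along a random partition.

The work closest to ours is that of Wang, Heidarzadeh, and Sprintson [7], who extend the method of [3] to PIR-SI. Their rate $R$ exceeds that of [6] whenever $M+1$ does not divide $K$, which refutes a converse claimed in [8]. Huangfu and Bai [9] later adapted the scheme to leaky privacy. The scheme of [7] keeps the small sub-packetization of [3], but its queries, like the partition in [6], take $\Omega(K)$ bits to describe. We know of no earlier lower bound on the query length in multi-server PIR-SI.

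Our first contribution is a scheme of rate exactly $R$ that uses far fewer queries when $M$ is large and $M=o(K)$. For two servers and $M=o(\sqrt{K/\log K})$, it shortens the queries of [7] by a factor asymptotic to $M+1$. The scheme of [7] sums over all subsets of certain sizes. We show that it suffices to use unions of super-messages, at most one of which is broken.

Our second contribution is a converse for all schemes of rate at least $1-1/N$, with $N$ fixed and $M<K/2$. It shows that the factor $M+1$ is best possible, and that the queries can never be shortened below order $\sqrt K$. A further construction then gives the trade-off between query length and rate up to a constant factor, apart from a logarithmic gap in some cases at rates very close to $R$.

## II. Problem Setup

We write $[i]=\{1,\dots,i\}$ and $[0:i]=\{0,\dots,i\}$, and $\log$ is to base 2. The model is that of [7].

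Each of $N\ge2$ non-colluding servers stores the independent uniform messages $X_1,\dots,X_K\in\mathbb F_q^L$. The symbols $X_{i,1},\dots,X_{i,L}$ are the sub-packets of $X_i$. The user wants $X_W$ and knows $X_S=(X_i)_{i\in S}$. The index $W$ is uniform on $[K]$, the set $S$ is a uniform $M$-subset of $[K]\setminus\{W\}$, and both are independent of the messages. We assume $1\le M<K/2$ throughout.

The user draws queries $Q_1,\dots,Q_N$ from a distribution that depends only on $(W,S)$. Server $n$ returns a function $A_n$ of $Q_n$ and the messages. There are two requirements.

- *Privacy:* each $Q_n$ is independent of $W$.
- *Recoverability:* $X_W$ is determined by $W$, $S$, $X_S$, the queries, and the answers.

Entropies of messages and answers are measured in units of $L\log q$ bits. The *download* is $D=\sum_n H(A_n|Q_n)$, and the *rate* is $1/D$. This averages over $(W,S)$, so our converse also applies when the rate is required for each pair $(W,S)$. Our schemes have the same expected download for every pair.

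The rates of interest are close to $1-1/N$, so we describe them by the *gain*
$$\Delta:=1-\Big(1-\frac1N\Big)D .$$
The rate equals $(1-1/N)/(1-\Delta)$. It is at least $1-1/N$ exactly when $\Delta\ge0$.

As in [3], we measure query length through the sets $\mathcal Q_n$ of possible queries. The *upload* per server is
$$U:=\max_n\log|\mathcal Q_n| .$$

## III. Main Results

Let $m:=M+1$, $g:=\lceil K/m\rceil$, and $\lambda:=\log\frac{K-1}{M}$. Note that $1\le\lambda\le\log K$. For real $y>1$, let
$$\Phi(y):=\sum_{k=0}^{\lceil y\rceil-1}\binom{y-1}{k}(N-1)^k .$$
Termwise comparison with the binomial theorem gives $N^{\lceil y\rceil-2}\le\Phi(y)\le N^{\lceil y\rceil-1}$. The rate $R$ of [7, Theorem 1] corresponds to the gain
$$\Delta_R:=\frac1{N\,\Phi(K/m)}\in[N^{-g},N^{1-g}],$$
and the rate of [6] corresponds to $N^{-g}$.

In asymptotic statements, $N$ is fixed and $K\to\infty$. The estimates are uniform in $M$, $L$, $q$, and $\Delta$.

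**Theorem 1.** *For $L=N-1$ and every $q$, there are PIR-SI schemes with the following parameters, in which each server returns at most one sum of sub-packets.*

*(a) The rate is exactly $R$, and*
$$U\le\frac Km\log\Lambda+\log\binom{K-1}{M}+2\log(2NK).$$
*Here $\Lambda=N$ if $m$ divides $K$, and $\Lambda=N+m(N-1)(N-2)$ otherwise. In particular, $\Lambda=N$ whenever $N=2$.*

*(b) For any $\varepsilon\in(0,1)$ and $t=\lceil N\ln(N^2/\varepsilon)\rceil$, the gain is at least $(1-\varepsilon)\Delta_R$, and*
$$U\le\Big(\frac Km+(t+1)m\Big)\log N+\log\binom{K-1}{M}+\log(3K).$$

**Theorem 2.** *Every PIR-SI scheme of rate at least $1-1/N$ satisfies*
$$U\ge(1-o(1))\max\left\{\frac Km\log N,\ \sqrt{\tfrac12K\lambda\log N}\right\}.\tag{1}$$
*If its gain $\Delta$ is positive, then also*
$$U=\Omega\left(\frac{K\lambda}{\log(2/\Delta)}\right).\tag{2}$$

Theorem 2 places no restriction on $L$, $q$, or the answer functions. Let $U^*(\Delta)$ be the smallest upload of a scheme with gain at least $\Delta$, over all $L$ and $q$.

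**Theorem 3.** *Fix $N$ and $\varepsilon\in(0,1)$. For $0\le\Delta\le(1-\varepsilon)\Delta_R$,*
$$U^*(\Delta)=\Theta\left(\frac Km+\sqrt{K\lambda}+\frac{K\lambda}{\log(2/\Delta)}\right),\tag{3}$$
*where the last term is zero if $\Delta=0$. If $N=2$, or $m$ divides $K$, or $m\ge\sqrt K$, then (3) holds for all $0\le\Delta\le\Delta_R$. If $M/\sqrt K\to\infty$, then*
$$U^*(0)\le(2+o(1))\sqrt{K\lambda\log N}.$$
*All the upper bounds are attained with $L=N-1$ and any $q$.*

**Remark 1.** Let $M=o(\sqrt{K/\log K})$. Theorems 1 and 2 then give the exact leading term,
$$U^*(\Delta)=(1+o(1))\frac{K}{M+1}\log N .$$
This holds for $0\le\Delta\le(1-\varepsilon)\Delta_R$, and up to $\Delta_R$ if $N=2$ or $m$ divides $K$. By comparison, the scheme of [7] uses every vector in $[0:N-1]^K$ whose support size is a multiple of $m$. Its upload is therefore $(1-o(1))K\log N$.

**Remark 2.** At rate $R$, in the cases covered by Theorem 3, the optimal upload is $\Theta(K/m+m\lambda)$. As $M$ grows, this first falls to $\Theta(\sqrt{K\log K})$ and then rises back to $\Theta(K)$. The rise has a simple cause: a small query set can exploit only about $U/\lambda$ side information messages, however many the user holds. Lemma 3 makes this precise.

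**Remark 3.** The converse in [3] counts queries by a branching argument based on the equality conditions in the capacity proof. Our count also branches $N$ ways, but rates near $1-1/N$ provide no such equalities. We derive approximate ones and count balls in an entropy metric. The differentiation along a random subset used below is the device behind Russo's formula [10] and the area theorem of coding theory [11].

**Remark 4.** Suppose that $N\ge3$, $m<\sqrt K$, and $m$ does not divide $K$. At rate exactly $R$, our bounds then differ by a factor $O(\log m)$, and we leave this gap open. We make no claim about rates below $1-1/N$, or about whether $R$ is the capacity.

## IV. Proof of Theorem 1

As in [3], [7], a query is a vector $v\in[0:N-1]^K$, whose entries we call *labels*. Its answer is $\sum_iX_{i,v(i)}$, where $X_{i,0}:=0$. Nothing is sent when $v=0$.

We first let the scheme choose the side information. A *template* assigns to each $w\in[K]$ a random tuple $(S,v_1,\dots,v_N)$, where $S$ is an $M$-subset of $[K]\setminus\{w\}$, such that:

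- **(T1)** the vectors $v_1,\dots,v_N$ agree outside $S\cup\{w\}$ and have distinct labels at $w$;
- **(T2)** each $v_n$ has a distribution $\rho$ that depends on neither $n$ nor $w$.

By (T1), $X_w$ can be recovered by removing $X_S$ from the answers and then subtracting the answer with label $0$ at $w$ from the others. The expected download is $N(1-\rho(0))/(N-1)$, so the gain is $\rho(0)$. The *size* of the template is the number of vectors in the support of $\rho$.

**Lemma 1.** *A template of size $Z$ yields a PIR-SI scheme with the same gain and at most $3K\binom{K-1}{M}Z$ queries.*

*Proof:* See Appendix A. ∎

Given a partition of $[K]$ into $e$ blocks of size at most $m$, the *block template* gives each block an independent uniform label in $[0:N-1]$. The block containing $w$ takes all $N$ labels across the servers, in random order, and $S$ is any $M$-set containing the rest of that block. This is the method of [3] applied to the super-messages of [6]. Its size is $N^e$ and its gain is $N^{-e}$. With Lemma 1, it proves both parts of the theorem when $m$ divides $K$.

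From now on, let $K=hm+r$ with $0<r<m$.

### A. Rate exactly R

Split $[K]$ into blocks $B_1,\dots,B_h$ of size $m$ and a set $E$ of size $r$. Order each block cyclically. An *arc* is a set of $r$ consecutive elements of a block, so each element of a block lies in $r$ of its $m$ arcs. A *fresh* label is an independent uniform element of $[N-1]$.

A block can be labeled in three ways.

- An *unused* block is zero.
- A *full* block has one fresh label on a uniformly random arc, and another on the rest.
- A *broken* block is zero on a uniformly random arc, and has one fresh label on the rest.

For $j\in[0:h]$, define a distribution $\rho_j$ as follows. Choose $j$ blocks uniformly and leave the others unused. With probability $1-jm/K$, all chosen blocks are full and $E$ is zero. With probability $jm/K$, a uniformly random one of them is broken, the others are full, and $E$ has one fresh label. In both cases the support has size $jm$.

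Under a final distribution $\rho_{h+1}$, all blocks are full and $E$ has one fresh label.

For $j\le h$ and every $w$,
$$\rho_j\big(v(w)\ne0\big)=jm/K.\tag{4}$$
This is immediate for $w\in E$. For $w$ in a block, the probability is $\frac jh(1-\frac mK\cdot\frac rm)=\frac{jm}K$.

**Lemma 2.** *For every $w\in[K]$ and $j\in[0:h]$, there is a random triple $(v,v',T)$ such that:*

1. *$v$ has distribution $\rho_j$ conditioned on $v(w)=0$;*
2. *$v'$ has distribution $\rho_{j+1}$ conditioned on $v'(w)\neq0$;*
3. *$T$ is an $m$-set containing $w$, and $v=v'$ outside $T$;*
4. *given $(v,T)$, the label $v'(w)$ is uniform on $[N-1]$.*

*Proof:* See Appendix B. ∎

For a demand $w$, the template is generated in two steps.

**Step 1:** Choose $j\in[0:h]$ with the probabilities of [7],
$$P_j=\binom{K/m-1}{j}\frac{(N-1)^j}{\Phi(K/m)} .$$
Draw $(v,T)$ as in Lemma 2, and put $S=T\setminus\{w\}$.

**Step 2:** For each $c\in[N-1]$, draw a vector from the conditional distribution of $v'$ given $(v,T)$ and $v'(w)=c$. Assign these $N-1$ vectors and $v$ to the servers in uniformly random order.

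Property (T1) holds by construction. Each server's query has distribution
$$\sum_{j=0}^hP_j\left[\frac1N\,\rho_j(\,\cdot\,|\,v(w)=0)+\frac{N-1}N\,\rho_{j+1}(\,\cdot\,|\,v(w)\ne0)\right].$$
For $j\in[h]$, the definition of $P_j$ gives
$$\frac{P_j}{1-jm/K}=\frac{(N-1)P_{j-1}}{jm/K}.$$
By (4), the two conditioned parts of each $\rho_j$ therefore recombine, and the distribution equals
$$\rho=\sum_{j=0}^h\frac{P_j}{N(1-jm/K)}\,\rho_j+\frac{(N-1)P_h}{N}\,\rho_{h+1}.$$
This proves (T2). The gain is $\rho(0)=P_0/N=\Delta_R$.

A block that is not broken has at most $1+(N-1)+m(N-1)(N-2)=\Lambda$ labelings. Hence the size is at most
$$\Lambda^h\big(N+hm(N-1)^2\big)\le KN^2\Lambda^h .$$
Lemma 1 now gives part (a).

### B. Gain at least (1−ε)Δ_R

Let $e=\max\{h-t,0\}$ and $K_0=K-em$, so that $m<K_0<(t+1)m$. By its construction and [7, Lemma 1], the scheme of [7] on $K_0$ messages is a template with gain $1/(N\Phi(K_0/m))$. Its size is at most $N^{K_0}$.

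Use it on the first $K_0$ coordinates, and use the block template with $e$ blocks on the others. For a demand in one part, run the template of that part. Extend all $N$ vectors by the same independent sample from the query distribution of the other part. The result is a template of size at most $N^{e+K_0}$ and gain $N^{-e-1}/\Phi(K_0/m)$.

For $y>1$ and $k=\lceil y\rceil$, Pascal's rule gives
$$\Phi(y+1)=N\Phi(y)+\binom{y-1}{k}(N-1)^k\ge N\Phi(y)\Big(1-N\big(1-\tfrac1N\big)^k\Big).$$
The inequality uses $|\binom{y-1}k|\le1$ and $\Phi(y)\ge N^{k-2}$. If $e>0$, apply it $e$ times starting from $y=K_0/m$, where $k=t+1$. Since
$$\sum_{k>t}N(1-1/N)^k\le N^2\exp(-t/N)\le\varepsilon,$$
we obtain $\Phi(K/m)\ge(1-\varepsilon)N^e\Phi(K_0/m)$. This also holds if $e=0$. The gain is thus at least $(1-\varepsilon)\Delta_R$, and Lemma 1 gives part (b). ∎

## V. Proof of Theorem 2

Fix any PIR-SI scheme. For a pair $v=(n,Q)$ with $Q\in\mathcal Q_n$, let $A(v)$ be the answer of server $n$ to $Q$, viewed as a function of the messages. Put $V_n=(n,Q_n)$, so that $A_n=A(V_n)$. Let $V$ be one of $V_1,\dots,V_N$, chosen uniformly and independently. By privacy, $V$ is independent of $W$.

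In this section, $H$ and $I$ are computed over the messages only, with the queries and index sets held fixed. They are therefore random variables, and $\mathbb E$ averages over the queries and index sets.

Give each $i\in[K]$ an independent uniform time in $[0,1]$, independent of everything else. Let $C_s$ be the set of indices with time at most $s$, and put $C_s^-=C_s\setminus\{W\}$ and $C_s^+=C_s\cup\{W\}$. Since $V$, $W$, and $C_s$ are independent, differentiating the product measure gives, for any real function $\varphi$,
$$\frac d{ds}\mathbb E\,\varphi(V,C_s)=K\,\mathbb E\big[\varphi(V,C_s^+)-\varphi(V,C_s^-)\big].\tag{5}$$

### A. Short queries use little side information

An *up-set* is a family of sets closed under taking supersets. For an up-set $\mathcal F$ on $[K]\setminus\{w\}$, let $\mu_s(\mathcal F)$ be the probability that $C_s\setminus\{w\}\in\mathcal F$. For $\ell\ge0$ and $0<\xi\le1/2$, define
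$$\kappa(\ell,\xi):=\min\left\{M,\left\lceil\frac{\ell+\log(2/\xi)}\lambda\right\rceil\right\}.$$
Call $\mathcal F$ *$(\kappa,\xi)$-thick* if $\mu_s(\mathcal F)\ge s^\kappa$ whenever $s^\kappa\ge\xi$.

**Lemma 3.** *Let $Y$ be a random variable with at most $2^\ell$ values, arbitrarily correlated with $(W,S)$. Let $\mathcal F$ be an up-set on $[K]\setminus\{W\}$ determined by $(W,Y)$. The probability that $S\in\mathcal F$ and $\mathcal F$ is not $(\kappa(\ell,\xi),\xi)$-thick is at most $\xi$.*

*Proof:* See Appendix C. ∎

Let $\mathcal D$ be the up-set of all $C\subseteq[K]\setminus\{W\}$ such that $X_W$ is a function of $A_{[N]}=(A_1,\dots,A_N)$ and $X_C$. It is determined by $W$ and the queries, and it contains $S$. For $C\in\mathcal D$ and every $n$,
$$H(A_{[N]}|X_C)=1+H(A_n|X_C,X_W)+H(A_{[N]}|A_n,X_C,X_W).\tag{6}$$

Define
$$G(s):=1-(N-1)\,\mathbb E\,H(A(V)|X_{C_s}).$$
This function is nondecreasing, with $G(0)=\Delta$ and $G(1)=1$.

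**Lemma 4.** *Let $\kappa=\kappa(NU,\xi)$. If $s^\kappa\ge1/2$, then $G(s)\le\xi+\exp(-K(1-s)/3)$.*

*Proof:* For $C\subseteq[K]\setminus\{W\}$, put
$$f(C)=1-\frac{N-1}N\sum_nH(A_n|X_C),\qquad a(C)=\frac1N\sum_nI(A_n;X_W|X_C).$$
Write $\bar a=\mathbb E\,a(C_s^-)$. Conditioning on whether $W\in C_s$, and using (5), we get
$$G(s)=\mathbb Ef(C_s^-)+(N-1)s\bar a,\qquad G'(s)=(N-1)K\bar a .$$

The left side of (6) is at most $\sum_nH(A_n|X_C)$. Dropping the last term of (6) and averaging over $n$ shows that $a(C)\ge f(C)$ for $C\in\mathcal D$. Also, $a(C)\ge0$ for every $C$.

Fix $W$ and the queries. Both $f$ and the indicator of $\mathcal D$ are increasing in $C$. By Harris's inequality, increasing functions are nonnegatively correlated under a product measure [10, Theorem 2.4]. Averaging over $C=C_s^-$ only, we obtain
$$\mathbb E_C\,a\ge\mathbb E_C[f\,1_{\mathcal D}]\ge\mu_s(\mathcal D)\,\mathbb E_Cf .$$
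If $\mathcal D$ is $(\kappa,\xi)$-thick, then $\mu_s(\mathcal D)\ge1/2$, so $\mathbb E_Cf\le2\,\mathbb E_C\,a$. By Lemma 3 with $Y=(Q_1,\dots,Q_N)$, thickness fails with probability at most $\xi$. Since $f\le1$, it follows that $\mathbb Ef(C_s^-)\le2\bar a+\xi$. Hence
$$G(s)-\xi\le(N+1)\bar a\le3G'(s)/K .$$
So $(G(s)-\xi)\exp(-Ks/3)$ is nondecreasing on $[2^{-1/\kappa},1]$. Comparing with $s=1$ proves the lemma. ∎

### B. Distances between answers

To prove (1), we may assume that $U$ is at most the maximum appearing there. Until the end of Section V-C, set
$$\xi=K^{-4},\qquad\delta=K^{-2},\qquad s_1=1-K^{-3/4},\qquad\kappa=\kappa(NU,\xi).$$
Then $\kappa\le M$ and $\kappa=O(K/m+\sqrt K)$. Consequently $\kappa=O(\sqrt K)$ and $s_1^\kappa=1-O(K^{-1/4})$.

For $C\subseteq[K]$, define
$$d_C(v,v'):=\max\big\{H(A(v)|A(v'),X_C),\ H(A(v')|A(v),X_C)\big\}.$$
This is a pseudometric, and it is nonincreasing in $C$.

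**Lemma 5.** *If $\Delta\ge0$, then with probability $1-O(K^{-1/4})$, all $n\ne n'$ satisfy*
$$d_{S\cup\{W\}}(V_n,V_{n'})\le\delta\qquad\text{and}\qquad d_{C_{s_1}^-}(V_n,V_{n'})>2K\delta .$$

*Proof:* Let $\iota_n=I(A_n;X_S,X_W)$ and $\iota'_n=I(A_n;X_{C_{s_1}^+})$. By Lemma 4,
$$(N-1)\,\mathbb E\,I(A(V);X_{C_{s_1}})=G(s_1)-\Delta=O(K^{-4}).$$
The event $W\in C_{s_1}$ has probability $s_1$ and is independent of $(V,W,C_{s_1}^-)$. Hence $\mathbb E\iota_n'=O(K^{-4})$.

For $\tau\ge0$, apply Lemma 3 to the up-set $\{C:I(A_n;X_C,X_W)>\tau\}$, again with $Y=(Q_1,\dots,Q_N)$. This gives
$$\mathbb P(\iota_n>\tau)\le\xi+2\,\mathbb P(\iota_n'>\tau).$$
Integrating over $\tau\in[0,K]$ yields $\mathbb E\iota_n=O(K^{-3})$.

Put $\Sigma=\sum_nH(A_n)$ and $\sigma_n=\Sigma-1-H(A_n)$. By (6) with $C=S$,
$$\sigma_n+\iota_n\ge H(A_{[N]}|A_n,X_S,X_W)\ge0.\tag{7}$$
Moreover, $\sum_n\sigma_n=(N-1)\Sigma-N$ has mean $-N\Delta\le0$. Thus each of the nonnegative variables $\iota_n$, $\iota_n'$, and $\sigma_n+\iota_n$ has mean $O(K^{-3})$. By Markov's inequality, all of them are at most $\delta$ with probability $1-O(1/K)$. By Lemma 3, we also have $C_{s_1}^-\in\mathcal D$ with probability at least $s_1^\kappa-\xi$.

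Assume that these events occur. The first claim follows from (7). Next, $|\sigma_n|\le\delta$ for all $n$. This gives $\Sigma\ge N(1-\delta)/(N-1)$, and hence $H(A_n)\ge\frac1{N-1}-3\delta$.

For $C=C_{s_1}^-$, equation (6) and the chain rule give, respectively,
$$H(A_{[N]}|X_C)\ge1+H(A_n)-\iota_n'\ge\Sigma-2\delta,$$
$$H(A_{[N]}|X_C)\le\Sigma-H(A_n)+H(A_n|A_{n'},X_C).$$
Therefore $H(A_n|A_{n'},X_C)\ge\frac1{N-1}-5\delta$, which exceeds $2K\delta$ for large $K$. ∎

### C. Counting the queries

Let $\beta_C(v)$ be the probability that $V$ lies in the ball
$$\mathcal B_C(v)=\{v':d_C(v,v')\le\delta|C|\},$$
and let $\psi(s)=-\mathbb E\log\beta_{C_s}(V)$. The balls grow with $C$, so $\psi$ is nonnegative and nonincreasing. Each ball contains its center, and $V$ takes at most $N2^U$ values, so $\psi(0)\le U+\log N$.

Fix $s\le s_1$, and write $\beta_n^\pm=\beta_{C_s^\pm}(V_n)$. By (5),
$$-\psi'(s)=\frac KN\,\mathbb E\sum_n\log\frac{\beta_n^+}{\beta_n^-},\tag{8}$$
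where every summand is nonnegative.

Form a graph on $[N]$ by joining distinct $n,n'$ when $d_{C_s^+}(V_n,V_{n'})\le\delta$. Let $k_n$ be the degree of $n$. On the event of Lemma 5, the $N$ balls $\mathcal B_{C_s^-}(V_n)$ are disjoint, because $C_s^-\subseteq C_{s_1}^-$. By the triangle inequality, $\mathcal B_{C_s^+}(V_n)$ contains those of them that belong to $n$ and its neighbors. Hence
$$\beta_n^+\ge\beta_n^-+\sum_{n'\sim n}\beta_{n'}^- .$$

Let $\omega_{nn'}=1/N$ for neighbors, $\omega_{nn}=1-k_n/N$, and $\omega_{nn'}=0$ otherwise. Concavity of the logarithm gives
$$\log\beta_n^+\ge\sum_{n'}\omega_{nn'}\log\beta_{n'}^-+\sum_{n'}\omega_{nn'}\log\frac1{\omega_{nn'}} .$$
The last sum is a concave function of $k_n$, equal to $0$ at $k_n=0$ and to $\log N$ at $k_n=N-1$. The matrix $\omega$ is doubly stochastic, so summing over $n$ gives
$$\sum_n\log\frac{\beta_n^+}{\beta_n^-}\ge\frac{\log N}{N-1}\sum_nk_n.\tag{9}$$

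Let $\kappa'=\kappa(2U,\xi)\le\kappa$. For $n\ne n'$, the up-set $\{C:d_{C\cup\{W\}}(V_n,V_{n'})\le\delta\}$ is determined by $W$ and $Y=(Q_n,Q_{n'})$. By Lemmas 5 and 3, it is $(\kappa',\xi)$-thick with probability $1-O(K^{-1/4})$. So the probability that $n\sim n'$ and the event of Lemma 5 both occur is at least $s^{\kappa'}-\eta$, for some $\eta=O(K^{-1/4})$ that does not depend on $s$. By (8) and (9),
$$-\psi'(s)\ge K\log N\cdot\max\{s^{\kappa'}-\eta,0\}.$$

We integrate over $[0,s_1]$ and use $\max\{x-\eta,0\}\ge x-\sqrt{\eta x}$. Since $\kappa'=O(\sqrt K)$,
$$U+\log N\ge K\log N\left(\frac{1-2\sqrt\eta}{\kappa'+1}-K^{-3/4}\right)=(1-o(1))\frac{K\log N}{\kappa'+1}.$$
In particular, $U=\Omega(\sqrt K)$. The definition of $\kappa'$ then gives both $\kappa'+1\le m$ and $\kappa'+1\le(2+o(1))U/\lambda$. Substituting each of these proves (1).

### D. Dependence on the gain

Suppose $\Delta>0$. Apply Lemma 4 with $\xi=\Delta/2$, $\kappa=\kappa(NU,\xi)$, and $s=2^{-1/\kappa}\le1-\frac1{2\kappa}$. Since $\Delta\le G(s)$, we get $\Delta/2\le\exp(-K/(6\kappa))$. Hence
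$$NU+\lambda+\log\frac4\Delta\ge\kappa\lambda\ge\frac{K\lambda}{6\ln(2/\Delta)}.$$
If $\log(2/\Delta)\le\sqrt{K\lambda}$, the left side is $O(U)$ by (1), which gives (2). Otherwise $K\lambda/\log(2/\Delta)<\sqrt{K\lambda}$, and (2) follows directly from (1). ∎

## VI. Proof of Theorem 3

The lower bound is Theorem 2. For the upper bound, we use super-messages smaller than $m$, taken from a short list of partitions.

**Lemma 6.** *Let $b$ be an integer with $1\le b\le M/4+1$. There is a list of $Z$ partitions of $[K]$, each into $\lceil K/b\rceil$ blocks, with*
$$\log Z\le b\lambda+O(b^2/M+\log K),$$
*and a randomized rule that selects an entry of the list from $(W,S)$, such that:*

1. *in the selected partition, the block containing $W$ lies in $S\cup\{W\}$;*
2. *given $W$, the selected entry is exactly uniform.*

*Proof:* See Appendix D. ∎

The user selects a partition by this rule and sends the queries of its block template. The two properties give recoverability and privacy, respectively. The gain is $N^{-\lceil K/b\rceil}$, and
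$$U\le\frac Kb\log N+b\lambda+O(b^2/M+\log K).\tag{10}$$
If $M/\sqrt K\to\infty$, the choice $b=\lceil\sqrt{(K\log N)/\lambda}\,\rceil$ gives $U\le(2+o(1))\sqrt{K\lambda\log N}$.

Now let $0\le\Delta\le\Delta_R$, and put $\gamma=\lfloor\log_N(1/\Delta)\rfloor\ge1$, with $\gamma=\infty$ if $\Delta=0$. Take
$$b=\left\lceil\max\left\{K/\gamma,\ \sqrt{K/\lambda}\right\}\right\rceil .$$
Then $K/b\le\sqrt{K\lambda}$ and $b\lambda=O(\sqrt{K\lambda}+K\lambda/\log(2/\Delta))$.

First, suppose $b\le M/4+1$. The scheme above has gain at least $N^{-\gamma}\ge\Delta$, and (10) gives (3).

Next, suppose $b>M/4+1$, so that $m\lambda\le4b\lambda$. It suffices to achieve $U=O(K/m+m\lambda)$. Since $\log\binom{K-1}M=O(m\lambda)$, Theorem 1(b) does so for $\Delta\le(1-\varepsilon)\Delta_R$.

Theorem 1(a) does so for all $\Delta\le\Delta_R$ if $N=2$ or $m$ divides $K$. It also does so if $m\ge\sqrt K$, because then $(K/m)\log m=O(m\lambda)$. Indeed, for $\sqrt K\le m\le K^{2/3}$ we have $K/m\le m$ and $\lambda=\Theta(\log K)$, and for larger $m$ we have $(K/m)\log m=O(m)$. ∎

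## VII. An Illustrative Example

Take $N=2$, $K=5$, and $M=1$, with $B_1=\{1,2\}$, $B_2=\{3,4\}$, and $E=\{5\}$. Here $(P_0,P_1,P_2)=(8,12,3)/23$. We write a query as its support, so that $25$ requests $X_2+X_5$. For the demand $w=1$, the template of Section IV-A sends one of the following pairs, in random order.

| $j$ | $v$ | $v'$ | $S$ | Probability |
|---|---|---|---|---|
| 0 | ∅ | 12 | {2} | 6/23 |
| 0 | ∅ | 15 | {5} | 2/23 |
| 1 | 34 | 1234 | {2} | 3/23 |
| 1 | 34 | 1345 | {5} | 3/23 |
| 1 | 35 | 1235 | {2} | 2/23 |
| 1 | 45 | 1245 | {2} | 2/23 |
| 1 | 25 | 1235 | {3} | 1/23 |
| 1 | 25 | 1245 | {4} | 1/23 |
| 2 | 2345 | 12345 | {2} | 3/23 |

The rows with $v=25$ show the main idea. The demand lies in the missing part of the broken block $B_1$. The second query completes $B_1$ and breaks $B_2$ in its place, so broken blocks never accumulate.

For $w=5$, each of the four pairs $(\emptyset,\{i,5\})$ with $i\in[4]$ has probability $2/23$. Each of the pairs $(12,1235)$, $(12,1245)$, $(34,1345)$, $(34,2345)$, and $(1234,12345)$ has probability $3/23$.

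For both demands, a server sees the following distribution. The other demands are symmetric to $w=1$.

| Query | Probability of each |
|---|---|
| ∅ | 8/46 |
| 12, 34 | 6/46 |
| 15, 25, 35, 45 | 2/46 |
| any set of size 4 or 5 | 3/46 |

The rate is $23/38=R$, although the sums $13$, $14$, $23$, and $24$ used in [7] never occur.

For such a small $K$, the relabelings in Lemma 1 cancel the saving. For $N=2$, $K=10^6+1$, and $M=99$, however, Theorem 1(a) achieves $R$ with fewer than 11,500 query bits per server. The scheme of [7] needs more than 999,000.

## References

[1] B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, no. 6, 1998.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[3] C. Tian, H. Sun, and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, vol. 65, no. 11, 2019.

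[4] H. Sun and S. A. Jafar, "On the capacity of locally decodable codes," arXiv:1812.05566.

[5] I. Kerenidis and R. de Wolf, "Exponential lower bound for 2-query locally decodable codes via a quantum argument," arXiv:quant-ph/0208062.

[6] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, "Private information retrieval with side information," *IEEE Trans. Inf. Theory*, vol. 66, no. 4, 2020.

[7] N. Wang, A. Heidarzadeh, and A. Sprintson, "A new approach to harnessing side information in multi-server private information retrieval," in *Proc. IEEE ISIT*, 2024; arXiv:2401.16628.

[8] S. Li and M. Gastpar, "Converse for multi-server single-message PIR with side information," in *Proc. CISS*, 2020.

[9] Y. Huangfu and T. Bai, "On the leaky private information retrieval with side information," arXiv:2601.09960, 2026.

[10] G. Grimmett, *Percolation*, 2nd ed. Springer, 1999.

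[11] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

[12] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statistica Neerlandica*, vol. 34, no. 1, 1980.

## Appendix

### A. Proof of Lemma 1

Relabeling the messages by a permutation of $[K]$ turns a template into a template with the same gain and size. A mixture of templates, with weights that do not depend on $w$, is again a template.

For each relabeled template and each pair $(w,S_0)$, record two numbers under the demand $w$:
$$\mathbb P(S=S_0)\qquad\text{and}\qquad\mathbb E\big[1_{S=S_0}\cdot|\{n:v_n\ne0\}|\big].$$
This gives a point in dimension $2K\binom{K-1}M$. Permutations act transitively on the pairs $(w,S_0)$. So after averaging over all permutations, neither number depends on $(w,S_0)$.

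By Carathéodory's theorem, the same average is attained by a mixture of at most $2K\binom{K-1}M+1$ relabeled templates. In this mixture, $S$ is uniform for every $w$, and the expected download given $(w,S)$ is constant.

A user with demand $W$ and side information set $S$ draws the queries from the mixture for demand $W$, conditioned on that value of $S$. Since the actual $S$ is uniform, averaging over it restores the mixture. Privacy follows from (T2), and recoverability from (T1). ∎

### B. Proof of Lemma 2

We draw $v$ from $\rho_j$ conditioned on $v(w)=0$, and modify it to obtain $v'$. In every case $w$ receives a fresh label, which gives property 4.

*1) Case $w\in E$.* Here $v$ consists of $j$ uniformly chosen full blocks.

If $j<h$, turn a uniformly random unused block into a broken block, and give $E$ a fresh label. Let $T$ be the set of $m$ coordinates that become nonzero. The result has distribution $\rho_{j+1}$ conditioned on having a broken block, as required.

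If $j=h$, give $E$ a fresh label, and let $T$ be a fixed $m$-set containing $E$. The result has distribution $\rho_{h+1}$.

*2) Case $w\in B_i$ and $j=h$.* Here $B_i$ is broken, all other blocks are full, and $E$ has a fresh label. Relabel $B_i$ as an independent full block, and let $T=B_i$. The result has distribution $\rho_{h+1}$.

*3) Case $w\in B_i$ and $j<h$.* Put $\theta=r/(K-jm)$, and note that $\theta<r/m$. The event $v(w)=0$, which has probability $1-jm/K$, splits into three types.

| Type | Description | Probability under $\rho_j$ | Given $v(w)=0$ |
|---|---|---|---|
| (a) | $B_i$ unused, no block broken | $\frac{h-j}h\big(1-\frac{jm}K\big)$ | $1-\frac jh$ |
| (b) | $B_i$ unused, another block broken | $\frac{h-j}h\cdot\frac{jm}K$ | $\frac jh(1-\theta)$ |
| (c) | $B_i$ broken, $w$ in its arc | $\frac jh\cdot\frac rK$ | $\frac jh\theta$ |

Under $\rho_{j+1}$, the event $v'(w)\ne0$ splits into two types. In type (a′), no block other than $B_i$ is broken. In type (b′), some other block is broken. The conditional probability of (b′) is
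$$\frac{\frac{j+1}h\cdot\frac{jm}K}{(j+1)m/K}=\frac jh .$$
It therefore suffices to map (a) to (a′), and to map the mixture of (b) and (c), with weights $1-\theta$ and $\theta$, to (b′).

In type (a′), the part of $v'$ outside $B_i\cup E$ consists of $j$ uniformly chosen full blocks, exactly as in type (a). The part on $B_i\cup E$ is independent of it. That part has a support of size $m$ containing $w$, and given this support its label at $w$ is uniform. So in type (a) we add an independent sample of that part, and let $T$ be its support.

In type (b′), there are $j$ uniformly chosen blocks other than $B_i$, one of them broken, and $E$ has a fresh label. The block $B_i$ is full and independent of the rest. Its arc contains $w$ with probability $r/m$. We produce this distribution as follows.

- From type (c), give the zero arc of $B_i$ a fresh label. Also turn a uniformly random unused block into a broken block; one exists because $j<h$. Let $T$ consist of the $r+(m-r)$ coordinates that become nonzero. The result has distribution (b′), conditioned on the arc of $B_i$ containing $w$.
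- From type (b), make $B_i$ full with fresh labels, and let $T=B_i$. With probability $\theta'=(r/m-\theta)/(1-\theta)\in[0,1]$, choose its arc uniformly among those containing $w$. Otherwise choose it uniformly among the other arcs.

In both cases, the part outside $B_i$ has the distribution required by (b′) and is independent of the part on $B_i$. In the mixture, the arc of $B_i$ contains $w$ with probability $\theta+(1-\theta)\theta'=r/m$, so it is a uniform arc. The mixture is therefore exactly (b′). ∎

### C. Proof of Lemma 3

Write $\kappa=\kappa(\ell,\xi)$. If $\kappa=M$, then $S\in\mathcal F$ implies $\mu_s(\mathcal F)\ge s^M$ for all $s$, and there is nothing more to prove. Otherwise, $p:=M/(K-1)=2^{-\lambda}$ satisfies $p^\kappa\le\xi2^{-\ell-1}$.

Let $\mathcal F_{w,y}$ be the up-set associated with $(W,Y)=(w,y)$. Call it *sparse* if it contains less than a fraction $\xi2^{-\ell}$ of the $M$-subsets of $[K]\setminus\{w\}$. Since $S$ is uniform given $W$,
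$$\mathbb P(S\in\mathcal F,\ \mathcal F\text{ sparse})\le\sum_y\mathbb P(S\in\mathcal F_{W,y},\ \mathcal F_{W,y}\text{ sparse})\le\xi .$$

It remains to show that an up-set that is not sparse is thick. The fraction of $k$-subsets lying in an up-set is nondecreasing in $k$. A binomial variable with integer mean $M$ has median $M$ [12]. Together these facts give
$$\mu_p(\mathcal F)\ge\xi2^{-\ell-1}\ge p^\kappa .$$

Every up-set on a finite set satisfies $\mu_{s^z}(\mathcal F)\le\mu_s(\mathcal F)^z$ for $0<s<1$ and $z\ge1$ [10, Theorem 2.38]. If $\xi\le s^\kappa<1$, then $p=s^z$ for some $z\ge1$. Hence $\mu_s(\mathcal F)\ge p^{\kappa/z}=s^\kappa$. The case $s=1$ is immediate. ∎

### D. Proof of Lemma 6

Let $a=b-1$. Fix a partition of $[K]$ into $\lceil K/b\rceil$ blocks of size at most $b$. For each $w$, fix an $a$-subset of $[K]\setminus\{w\}$ that contains the rest of its block, and call it the *partner set* of $w$.

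Apply $Z$ independent uniform permutations of $[K]$ to this structure to obtain the list. Call entry $j$ *good* for $(W,S)$ if the partner set of $W$ in that entry lies in $S$. With $(x)_a$ denoting the falling factorial, put
$$p=\frac{(M)_a}{(K-1)_a},\qquad\alpha=\Big(1-\frac{2a}M\Big)^a,\qquad\eta=\frac\alpha4 .$$

For fixed $(W,S)$, the number $Y$ of good entries is binomial with parameters $Z$ and $p$. There are at most $K2^K$ pairs $(W,S)$. By Chernoff's bound and a union bound, there is a list with $Z=O(K/(p\eta^2))$ such that $|Y-Zp|\le\eta Zp$ for all pairs. Fix such a list. Since $a\le M/4$,
$$\log(1/p)\le a\lambda+O(a^2/M),\qquad\log(1/\alpha)=O(a^2/M),$$
so $\log Z$ satisfies the stated bound.

Now fix $W$, and let $S$ be uniform. Each entry is good with probability $p$. Choosing uniformly among the good entries would select entry $j$ with probability $(1+e_j)/Z$, where
$$\sum_je_j=0,\qquad\frac1{1+\eta}\le1+e_j\le\frac1{1-\eta}.$$

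We remove the errors $e_j$ exactly. Let $p_{jk}$ be the probability that entries $j$ and $k$ are both good. Their partner sets have at most $2a$ elements in total, so
$$p_{jk}\ge\frac{(M)_{2a}}{(K-1)_{2a}}\ge\alpha p^2 .$$
The rule selects a good entry $j$ with probability
$$\frac1Y+\sum_{k\text{ good}}\frac{e_k-e_j}{Z^2p_{jk}} .$$

These numbers sum to one, because the correction is antisymmetric in $j$ and $k$. They are nonnegative, because the absolute value of the correction, multiplied by $Y$, is at most
$$\frac{Y^2}{Z^2\alpha p^2}\cdot\frac{2\eta}{1-\eta^2}\le\frac{2\eta(1+\eta)}{\alpha(1-\eta)}\le\frac56 .$$
Finally, averaging over $S$, entry $j$ is selected with probability
$$\frac{1+e_j}Z+\sum_{k=1}^Z\frac{e_k-e_j}{Z^2}=\frac1Z .$$
This holds for every $W$, which completes the proof. ∎
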